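# Minimal Width for Universal Property of Deep RNN on an Infinite Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep recurrent neural network (RNN) can be run on sequences of any length. The known universality theorems for narrow RNNs, however, fix the length before the network is built. In that setting, Song, Hwang, Lee and Kang obtained uniform approximation with width $d_x+d_y+3$ or $d_x+d_y+4$, where $d_x$ and $d_y$ are the dimensions of the input and output tokens. We remove the bound on the length and all of the extra width. For every continuous, piecewise $C^2$, non-affine activation, an RNN of width $d_x+d_y$ approximates any stable input-driven system uniformly for all time, even when every hidden state is slightly perturbed at every step. The stable systems include all continuous past-dependent functions of finite length, all fading-memory filters and all finite automata. For monotone activations, the width is optimal. We also prove that stability cannot be dropped. For every $w$, some ReLU RNN of width $w+2$ is approximated no better than by a constant by RNNs of width $w$, whatever their depth.

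## 1. Introduction

A universal approximation theorem states that a family of neural networks is dense in a space of target functions. The classical theorems bound the depth and let the width grow. For deep networks the natural question is the opposite one: how small can the width be when the depth is free? The least sufficient width is called the *minimum width* $w_{\min}$.

Song et al. (2023) studied this question for RNNs. They fix a length $N$ and a continuous *past-dependent* target, meaning that the output at time $t$ depends only on the first $t$ tokens. Their main theorem gives width $d_x+d_y+3$ for ReLU and $\tanh$, and $d_x+d_y+4$ for general non-degenerate activations. The width does not depend on $N$, but the network does, and nothing is guaranteed after time $N$.

Two difficulties arise on an infinite horizon. Errors can accumulate, and the target may have to remember information forever. A wide cell keeps such information in a large feedback loop. In a narrow stack every feedback loop is small, because no layer feeds an earlier one. It is therefore unclear whether depth can replace width at all.

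In this paper, we show that it can for stable targets, at the optimal width, and that it cannot in general. Table 1 lists the results.

| Network | Target | Time | Activation | Result | Reference |
|---|---|---|---|---|---|
| RNN | continuous, past-dependent | $t\le N$ | ReLU, $\tanh$ | $w_{\min}\le d_x+d_y+3$ | Song et al. |
| RNN | continuous, past-dependent | $t\le N$ | non-degenerate | $w_{\min}\le d_x+d_y+4$ | Song et al. |
| RNN | stable | all $t$ | admissible | $w_{\min}\le d_x+d_y$ | Theorem 4 |
| RNN | stable | all $t$ | admissible, monotone | $w_{\min}=d_x+d_y$ | Theorems 4, 13 |
| RNN | finite length or fading memory | all $t$ | non-degenerate | $w_{\min}\le d_x+d_y+1$ | Proposition 12 |
| RNN | ReLU RNNs with bounded output | all $t$ | admissible | $w_{\min}=\infty$ | Theorem 14 |
| LSTM, GRU | stable | all $t$ | | $w_{\min}\le d_x+d_y$ | Corollary 16 |

*Table 1: Minimum width in the uniform norm. Admissible activations include ReLU, leaky ReLU, tanh, the sigmoid, GELU and all non-affine polynomials.*

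### 1.1 Summary of Contributions

- A deep RNN of width $d_x+d_y$ approximates any stable system for all time, and it tolerates small persistent noise. The same holds for a deep LSTM or GRU without noise. For RNNs with monotone activation, the width cannot be reduced.
- In particular, every regular language is recognized in real time by a noise-tolerant RNN of width two.
- Without stability, no finite width suffices, even when the target is itself an RNN with scalar input and output.

### 1.2 Organization

Section 2 reviews earlier work, and Section 3 defines the networks and the targets. Section 4 proves the approximation theorem, first for finite windows, then for automata, and finally for stable systems. Section 5 proves the lower bounds, and Section 6 treats gated cells. Sections 7 and 8 discuss and summarize the results. The longer proofs are in the appendices.

## 2. Related Works

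For multi-layer perceptrons, Hanin and Sellke (2017) proved that width $d_x+d_y$ suffices with ReLU. Kidger and Lyons (2020) handled general activations with one or two more neurons, and Park et al. (2021) found the exact width in $L^p$. Topological methods for the uniform norm appear in Johnson (2019), Kim et al. (2024), Hwang (2025) and Chu and Weinkove (2026). For deep narrow RNNs, the published uniform bounds known to us are those of Song et al. (2023). Kim et al. (2024) sharpened their $L^p$ bounds, again at a fixed length.

Approximation for all time is known when the dimension of the recurrent state may grow. This holds for fading-memory filters (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018) and for incrementally stable systems (Hanson and Raginsky, 2020). Classical simulations of automata also use a recurrent layer that grows with the automaton (Alon et al., 1991). Knorozova and Ronca (2024) studied cascades of single recurrent neurons, and Lizaire et al. (2026) studied the effect of depth on memory. The all-time results of Huang et al. (2026) concern a different problem, in which one input is given once and the recurrence refines its answer.

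We use several ideas from earlier work.

- Linearizing the activation comes from Kidger and Lyons (2020), and max-min strings come from Hanin and Sellke (2017).
- From Song et al. (2023) we take the encoding of a label by a translation of the token, and the reduction of gated cells to plain ones.
- Processing the input in blocks is modeled on the speed-up argument of Hartmanis and Stearns (1965).
- Lemma 10 is an input-driven relative of the results of Akin (1996) on chain continuity. It is also related to the principle that noise-tolerant recognizers are finite-state (Casey, 1996; Maass and Orponen, 1998).
- The induction behind Theorem 14 was suggested by the indecomposability of simple groups in the cascade theory of Krohn and Rhodes (1965).

## 3. Terminologies and Notations

Let $K\subset\mathbb R^{d_x}$ be nonempty and compact. An input is a sequence $x=(x[1],x[2],\dots)\in K^{\mathbb N}$. A *word* is a finite sequence of tokens, such as $x[a:b]=(x[a],\dots,x[b])$. We write $|\cdot|$ for the maximum norm, $\mathbf e_i$ for a standard basis vector and $\mathbf 1$ for the vector of ones.

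**Network architecture.** We use exactly the model of Song et al. (2023). An RNN $\mathcal N$ of width $w$ and depth $L$ is given by
$$
h_0[t]=Px[t],\qquad h_l[t]=\sigma\big(A_lh_l[t-1]+B_lh_{l-1}[t]+\theta_l\big),\qquad \mathcal N(x)[t]=Qh_L[t],\tag{1}
$$
where $h_l[t]\in\mathbb R^w$, $h_l[0]=0$, and $P,Q$ are linear. In an *$\eta$-run*, an arbitrary vector of norm at most $\eta$ is added to each $h_l[t]$ with $l,t\ge1$ as soon as it is computed. The exact computation is one such run.

**Activation.** We call $\sigma$ *admissible* if it is continuous, not affine, and $C^2$ outside a set without accumulation points. A *rescaling* of $\sigma$ is a function $z\mapsto\mu\sigma(\lambda z+\nu)+\kappa$. Fix $z_0$ with $\sigma(z_0)\sigma'(z_0)\ne0$. As $\delta\to0$, the rescalings
$$
\iota_\delta(z)=\frac{\sigma(z_0+\delta z)-\sigma(z_0)}{\delta\sigma'(z_0)}
$$
converge to the identity uniformly on bounded sets.

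An admissible activation is of one of two types.

- It is *curved* if $\sigma'\sigma''\neq0$ at some point. Taylor expansion there gives rescalings $\rho_\tau(z)=z+\tau z^2+o(\tau)$, uniformly on bounded sets, as $\tau\to0$ with either sign.
- Otherwise $(\sigma')^2$ is constant on each smooth piece, so $\sigma$ is piecewise linear. We then call it *kinked*. Zoom in at a kink, and reflect if necessary to put the steeper side on the right. For some $\alpha\in[-1,1)$, the function $\chi(z)=\max\{z,0\}+\alpha\min\{z,0\}$ then agrees with a rescaling on any prescribed bounded interval.

**Target class.** A *system* consists of a compact metric space $(X,d)$, a point $\xi_0\in X$, and continuous maps $F:X\times K\to X$ and $H:X\to\mathbb R^{d_y}$. It defines a past-dependent function by
$$
\xi[0]=\xi_0,\qquad \xi[t]=F(\xi[t-1],x[t]),\qquad f(x)[t]=H(\xi[t]).
$$
We write $\xi\cdot v$ for the state reached from $\xi$ by reading the word $v$.

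**Definition 1.** The system, and its function $f$, are *stable* if for every $\epsilon>0$ there is $\delta(\epsilon)>0$ with the following property. For any input $x$ and any sequence $\tilde\xi$ in $X$ satisfying
$$
d(\tilde\xi[0],\xi_0)\le\delta(\epsilon),\qquad d\big(\tilde\xi[t],F(\tilde\xi[t-1],x[t])\big)\le\delta(\epsilon)\quad(t\ge1),
$$
we have $d(\tilde\xi[t],\xi[t])\le\epsilon$ for all $t$.

This is the classical notion of stability under persistent disturbances.

**Remark 2.** The following functions are stable.

(a) *Every continuous past-dependent function of length $N$, extended by zero.* Let $X$ be the disjoint union of $K^0,\dots,K^N$ and an absorbing point. The map $F$ appends the new token, and moves to the absorbing point after $N$ steps. Small disturbances accumulate for at most $N$ steps.

(b) *Every system that forgets its initial state.* This means that $d(\xi\cdot v,\xi'\cdot v)\to0$, uniformly in $\xi,\xi',v$, as the length of $v$ grows. Choose a length $m$ at which this distance is below $\epsilon/2$. Uniform continuity of $F$ then controls the disturbances of the last $m$ steps. Fading-memory filters are of this kind, with $X$ the compact space of past inputs.

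(c) *Every finite automaton*, by which we mean a system with finite $X$. Its transitions are locally constant in the token. An automaton need not forget anything.

We close this section with the bookkeeping used in the proofs. Fix a width $w\ge d_x+1$. A *stack* is a network (1) in which $Q$ is replaced by an affine map $\mathbb R^w\to\mathbb R^w$, and $L=0$ is allowed. A *signal* is a bounded function $u$ of $(x,t)\in K^{\mathbb N}\times\mathbb N$ with values in a Euclidean space. We write $u[t]$ for its value and $\|u\|$ for the supremum of $|u[t]|$ over $x$ and $t$.

A signal $u$ in $\mathbb R^w$ is *attainable* if, for every $\epsilon>0$, there are a stack and $\eta>0$ such that every $\eta$-run has output within $\epsilon$ of $u$, for all $x$ and $t$. The signal $(x,0)$ is attainable. Attainability is preserved by token-wise affine maps and by uniform limits.

The following lemma lets us choose the initial state of a cell and rescale each of its neurons, at no cost in width.

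**Lemma 3.** *Let $u$ be attainable, $A\in\mathbb R^{w\times w}$, $v_0\in\mathbb R^w$ and $\gamma>0$. Let $\rho$ apply a rescaling of $\sigma$ to each component, possibly a different one to each. Then there are a stack and $\eta>0$ such that the output $v$ of every $\eta$-run satisfies*
$$
v[t]=\rho\big(Av[t-1]+u[t]+r[t]\big)+r'[t],\qquad |r[t]|,|r'[t]|\le\gamma,\tag{2}
$$
*with the convention $v[0]=v_0$.*

*Sketch of proof.* A cell with a tiny recurrent matrix can add an impulse at time 1, and such an impulse changes the initial state of the next cell. The full proof is in Appendix A.

## 4. Universal Approximation for Deep RNN on an Infinite Time Horizon

This section proves the main theorem.

**Theorem 4 (Universal approximation for all time).** *Let $\sigma$ be admissible, let $f$ be stable, and let $\epsilon>0$. Then there is a deep RNN $\mathcal N$ of width $d_x+d_y$ such that*
$$
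\sup_{x\in K^{\mathbb N}}\ \sup_{t\ge1}\ |f(x)[t]-\mathcal N(x)[t]|<\epsilon .
$$
*Moreover, for some $\eta>0$, the same bound holds for all $\eta$-runs of $\mathcal N$.*

We take $w=d_x+d_y$. Subsection 4.1 treats functions of a finite window of the input, and Subsection 4.2 treats automata. Subsection 4.3 shows that these two cases suffice, and Subsection 4.4 completes the proof.

### 4.1 Approximation of window function

Let $S$ be the delay on scalar signals, given by $(Su)[1]=0$ and $(Su)[t]=u[t-1]$ for $t\ge2$. Its operator norm is one. The next lemma gives access to any fixed delay without using a neuron to hold it.

**Lemma 5.** *The following operations on the $j$-th component preserve attainability:*

(i) $u_j\leftarrow\sigma(u_j)$;

(ii) $u_j\leftarrow u_j+cS^ku_i$, *where $i\ne j$, $k\ge0$ and $c\in\mathbb R$.*

*Proof.* For (i), apply Lemma 3 with $A=0$, with $\sigma$ in component $j$, and with $\iota_\delta$ in the other components. Then let $\gamma,\delta\to0$.

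For (ii), let $|a|\le1/2$ and $\gamma\le1/4$. Apply Lemma 3 with $A=a\mathbf e_i\mathbf e_i^T$, $v_0=0$ and $\iota_\delta$ in all components. Choose $\delta$ so that $|\iota_\delta(z)-z|\le\gamma$ for $|z|\le2\|u\|+1$.

The solution of $\bar v[t]=A\bar v[t-1]+u[t]$ with $\bar v[0]=0$ has norm at most $2\|u\|$. If $|v[t-1]-\bar v[t-1]|\le6\gamma$, then the argument in (2) is within $4\gamma$ of $\bar v[t]$, so $|v[t]-\bar v[t]|\le6\gamma$. Thus $u_i\leftarrow(I-aS)^{-1}u_i$ preserves attainability. Since $(I-\tau S/m)^{-m}\to e^{\tau S}$ in operator norm, so does $u_i\leftarrow e^{\tau S}u_i$ for every real $\tau$.

Now apply $e^{\tau S}$ to $u_i$, add a multiple of the result to $u_j$, and apply $e^{-\tau S}$ to $u_i$. The net effect is $u_j\leftarrow u_j+ce^{\tau S}u_i$. We may repeat this and take limits. The claim follows because $\tau^{-k}(e^{\tau S}-I)^k$ is a linear combination of such exponentials and tends to $S^k$ as $\tau\to0$. ∎

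A signal $b$ is a *window function* of a signal $a$ if there are $m$ and continuous maps $g_1,\dots,g_m$ such that
$$
b[t]=g_t(a[1:t])\quad(t<m),\qquad b[t]=g_m(a[t-m+1:t])\quad(t\ge m).
$$
By Tietze's theorem, it is enough to define these maps on compact sets containing the windows that occur. A window function of a window function of $a$ is again a window function of $a$.

**Lemma 6.** *Let $z$ be a signal in $\mathbb R^{d_x}$ such that $(z,0)$ is attainable. If $y$ is a window function of $z$ with values in $\mathbb R^{d_y}$, then $(z,y)$ is attainable.*

*Sketch of proof.* By Lemma 5, an output component can read any affine function of the window. With a kinked activation this gives max-min strings, and with a curved activation it gives sums of exponentials. The full proof is in Appendix B.

### 4.2 Simulation of finite automaton

A signal $a$ is *stored* if $a=\pi(z)$ for a continuous map $\pi$ and a signal $z$ in $\mathbb R^{d_x}$ such that $(z,0)$ is attainable. For example, $x$ is stored. We will store a clock and the state of an automaton together with $x$.

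Both are generated by scalar recurrences. A *fold* is the function
$$
\phi(s)=s^2\quad\text{if $\sigma$ is curved},\qquad
\phi(s)=\max\{s/8,\,-bs\}\ \text{ for some }b\ge2\quad\text{if $\sigma$ is kinked}.
$$
For every fold and all $R,\gamma>0$, there are a rescaling $\rho$ and a number $\beta$ such that
$$
|\rho(s)+\beta s-\phi(s)|\le\gamma\qquad(|s|\le R).\tag{3}
$$
Indeed, in the curved case $(\rho_\tau(s)-s)/\tau\to s^2$. In the kinked case, $\phi$ is a linear combination of $\chi$ and the identity.

A *program* of length $M$ is a tuple $\Pi=(c_1,\dots,c_M)$. It acts on $\mathbb R$ by performing $s\leftarrow\phi(s)+c_i$ for $i=1,\dots,M$. It is *contracting* on a finite set $O$ if $\Pi(O)\subset O$ and
$$
|\Pi(s')-\Pi(s)|\le\tfrac12|s'-s|\quad\text{for all $s\in O$ and all $s'$ sufficiently near $s$}.
$$

**Lemma 7.** *For every $n$, there are a fold $\phi$ and a constant $c^*$ such that $\phi+c^*$ has a periodic orbit $O$ with $p\ge n$ points and the following properties.*

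(i) *The program $(c^*,\dots,c^*)$ of length $p$ is contracting on $O$.*

(ii) *For all sufficiently large $M$, every map $g:O\to O$ is the restriction of a program $\Pi_g$ of length $M$ that is contracting on $O$.*

*Sketch of proof.* Successive folds merge the points of $O$ into one point. Perturbing these folds moves the points independently. The full proof is in Appendix C.

**Lemma 8.** *Let $a$ be stored, and let $c$ be a scalar window function of $a$. Fix a fold $\phi$, a finite set $O$, and a finite list of programs of length $M$ that are contracting on $O$. Suppose that every block $c[kM+1:(k+1)M]$, $k\ge0$, belongs to this list. Fix $s[0]\in O$ and set*
$$
s[t]=\phi(s[t-1])+c[t].\tag{4}
$$
*Then $(a,s)$ is stored.*

*Sketch of proof.* By (3), two neurons compute (4). One of them can carry an input coordinate at the same time, because Lemma 6 lets us cancel the effect of that coordinate one step later. The full proof is in Appendix D.

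One transition of an automaton costs $M$ steps of (4). The composite of $M$ transitions also costs $M$ steps, so the simulation can keep pace with the input.

**Lemma 9.** *Let $q[t]=\Delta(q[t-1],x[t])$ be the state of a finite automaton whose states are labeled by real numbers. Then $(x,q)$ is a window function of a stored signal.*

*Proof.* Take $\phi$ and $O$ from Lemma 7, with $O$ at least as large as the state set. After relabeling, the states lie in $O$. Extend each $\Delta(\cdot,a)$ by the identity on the rest of $O$.

Apply Lemma 7 a second time to obtain another fold and another orbit. Choose its period $M$ large enough for part (ii) to hold for $\phi$ and $O$. Let $\vartheta[t]$ run around this second orbit. By Lemma 7(i) and Lemma 8, $(x,\vartheta)$ is stored, and $\vartheta[t]$ determines $t$ modulo $M$.

Let $g_0$ be the identity of $O$. For $k\ge1$, let $g_k:O\to O$ be the transition map of the word $x[(k-1)M+1:kM]$. Define $c$ by
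$$
c[kM+1:(k+1)M]=\Pi_{g_k}\qquad(k\ge0).
$$
For $t\ge2M$, the value $c[t]$ is a locally constant function of $\vartheta[t]$ and the last $2M$ tokens. For each $t<2M$, it is a locally constant function of $x[1:t]$. Thus $c$ is a window function of $(x,\vartheta)$. By Lemma 8 with $s[0]=q[0]$, the signal $(x,\vartheta,s)$ is stored.

Induction on $k$ gives $s[(k+1)M]=q[kM]$. For $t\ge2M$, write $t=(k+1)M+i$ with $0\le i<M$. Then $q[t]$ is the state reached from $s[(k+1)M]$ by reading $x[kM+1:t]$. This is a locally constant function of the last $2M$ values of $(x,\vartheta,s)$. For each $t<2M$, the state $q[t]$ is a locally constant function of $x[1:t]$. ∎

### 4.3 Decomposition of stable system

Rounding the state of a stable system would give discontinuous transitions, which a network cannot follow uniformly. The next lemma obtains continuous transitions by using chain components instead.

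**Lemma 10.** *Let $f$ be stable and $\epsilon>0$. Then there are a finite automaton with state $q$ and a window function $y$ of $(x,q)$ such that $\|f-y\|\le\epsilon$.*

*Proof.* Choose $\epsilon'>0$ so that $d(\xi,\xi')\le\epsilon'$ implies $|H(\xi)-H(\xi')|\le\epsilon$. Put $\delta_0=\delta(\epsilon')$. On the set $X_0$ of states reachable from $\xi_0$, define
$$
d^*(\xi,\xi')=\sup_v d(\xi\cdot v,\xi'\cdot v),
$$
where $v$ ranges over all words, including the empty one. Reading a token does not increase $d^*$. Definition 1, applied to a single disturbance, gives
$$
d(\xi,\xi')\le\delta(\delta_0)\ \Longrightarrow\ d^*(\xi,\xi')\le\delta_0\qquad(\xi,\xi'\in X_0).\tag{5}
$$
By compactness of $X$, the set $X_0$ is therefore covered by finitely many subsets of $d^*$-diameter at most $\delta_0$. Let $k$ be their number.

Call two points of $X_0$ equivalent if they are joined by a chain in $X_0$ whose steps have $d^*$-length at most $\delta_0$. There are at most $k$ classes. A shortest chain has at most two points in each covering set. Hence, repeating points if necessary, any two equivalent points are joined by a chain of exactly $m=2k$ steps.

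Each token maps classes into classes. Choose a representative $\zeta_q$ of each class $q$, and let $\Delta(q,a)$ be the class of $F(\zeta_q,a)$. By (5), this is locally constant in $a$. We obtain a finite automaton whose state $q[t]$ is the class of $\xi[t]$.

Fix $x$ and $t>m$, and let $v=x[t-m+1:t]$. Take a chain $\zeta^0,\dots,\zeta^m$ from $\xi[t-m]$ to $\zeta_{q[t-m]}$. Let $\tilde\xi$ follow the true orbit until time $t-m$, set
$$
\tilde\xi[t-m+i]=\zeta^i\cdot v[1:i]\qquad(1\le i\le m),
$$
and let it evolve without disturbance afterwards. Its $i$-th disturbance is at most $d^*(\zeta^i,\zeta^{i-1})\le\delta_0$. Stability gives $d(\zeta_{q[t-m]}\cdot v,\xi[t])\le\epsilon'$. We may therefore take
$$
y[t]=H\big(\zeta_{q[t-m]}\cdot x[t-m+1:t]\big)\quad(t>m),\qquad y[t]=f(x)[t]\quad(t\le m).\qquad∎
$$

### 4.4 Proof of Theorem 4

*Proof.* Take $q$ and $y$ from Lemma 10 with error $\epsilon/4$. By Lemma 9, $y$ is a window function of some $z$ such that $(z,0)$ is attainable. By Lemma 6, $(z,y)$ is attainable. Hence, for some stack and some $\eta>0$, every $\eta$-run has an output $(0,\tilde y)$ with $|\tilde y[t]-y[t]|\le\epsilon/4$.

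It remains to make the projection linear. Append the cell $h[t]=\sigma\big(z_0\mathbf 1+\delta(0,\tilde y[t])\big)$, and define
$$
(Qh)_j=\frac{h_{d_x+j}-h_1}{\delta\sigma'(z_0)}\qquad(1\le j\le d_y).
$$
In an $\eta$-run, this differs from $\iota_\delta(\tilde y_j)$ by at most $2\eta/|\delta\sigma'(z_0)|$. Choose $\delta$ small, and then decrease $\eta$, so that $|Qh[t]-\tilde y[t]|\le\epsilon/4$. The total error is at most $3\epsilon/4$. ∎

**Corollary 11.** *Identify a finite alphabet with a subset of $\mathbb R$. For every regular language and every admissible activation, there are an RNN of width two and $\eta>0$ with the following property. In every $\eta$-run, the output at time $t$ exceeds $1/2$ exactly when $x[1:t]$ belongs to the language.*

*Proof.* Apply Theorem 4 with $\epsilon=1/2$ to an automaton whose output is the indicator of its accepting states. ∎

Song et al. (2023) also allow activations that are not piecewise smooth. They call $\sigma$ *non-degenerate* if it is continuous, non-polynomial, and continuously differentiable at some point where $\sigma'\neq0$. Their bound improves for this whole class.

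**Proposition 12.** *Let $\sigma$ be non-degenerate. The conclusion of Theorem 4 holds with width $d_x+d_y+1$ for every uniform limit of window functions of $x$. This includes the targets in Remark 2(a) and (b).*

*Proof.* Near the given point there is a $z_0$ with $\sigma(z_0)\sigma'(z_0)\ne0$. Lemmas 3 and 5 use only this fact and continuity. By Lemma 5, we can load an affine function $\ell$ of the window into the spare component, apply $\sigma$, add a multiple of the result to an output component, and clear the spare component.

For continuous non-polynomial $\sigma$, the span of the functions $\sigma\circ\ell$ is dense in the continuous functions on any compact set (Leshno et al., 1993, Theorem 1). Together with the first paragraph of Appendix B, this gives the conclusion of Lemma 6. The projection is made linear as in the proof of Theorem 4. ∎

## 5. Lower Bounds on the Width of Deep RNN

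We now show that neither the width nor the stability assumption in Theorem 4 can be dispensed with.

### 5.1 Stable targets

**Theorem 13.** *Let $\sigma$ be continuous and monotone, and let $K=[-1,1]^{d_x}$. There is a stable function that every RNN of width less than $d_x+d_y$ approximates with uniform Euclidean error at least $1$. Hence $w_{\min}=d_x+d_y$ for stable targets and monotone admissible activations.*

*Proof.* Let $N=d_y+1$. Define $f(x)[N]_j=\langle x[j],x[N]\rangle$ for $1\le j\le d_y$, and let $f$ vanish at all other times. It is stable by Remark 2(a). Suppose that a narrower RNN has error less than $1$. Adding unused neurons, we may assume that its width is $w=d_x+d_y-1$.

As in Johnson (2019), we pass to injective layers. Add a small multiple of the identity to $\sigma$ to make it strictly monotone. Perturb the weights so that $P$ is injective and every $B_l$ is invertible. By compactness of $K^N$, the error at time $N$ stays below $1$. For fixed earlier tokens, the hidden state $h=h_L[N]$ is now an injective function of $x[N]$.

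For $a\in\mathbb R^{d_x}$ and $b\in\mathbb R^{d_y}$ with $\|a\|_2=1$ and $\|b\|_2\le1$, put
$$
\Phi(a,b)=h(b_1a,\dots,b_{d_y}a,\,a)-h(b_1a,\dots,b_{d_y}a,\,-a).
$$
This map is nowhere zero, and $\Phi(-a,-b)=-\Phi(a,b)$. The error bound gives $\|Q\Phi(a,b)-2b\|_2<2$. Thus $\langle Q^Tb,\Phi(a,b)\rangle>0$ when $\|b\|_2=1$. For unit vectors $a,b$ and $0\le\lambda\le1$, extend $\Phi$ by
$$
\Phi(\lambda a,b)=\lambda\Phi(a,b)+(1-\lambda)Q^Tb.
$$
This vector has a positive inner product with $Q^Tb$, so it is nonzero.

We have obtained a continuous, odd, nowhere vanishing map into $\mathbb R^w$. Its domain is the boundary of the product of the two unit balls, which is a sphere of dimension $w$. This contradicts the Borsuk–Ulam theorem. ∎

### 5.2 Targets without stability

**Theorem 14 (No universal width without stability).** *For every $w\ge1$, there is a ReLU RNN $f$ of width $w+2$ and depth two, with $d_x=d_y=1$ and outputs in $[0,1]$, that has the following property. Every RNN $\mathcal N$ of width $w$, of any depth and with any admissible activation, satisfies*
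$$
\sup_{x\in[-1,1]^{\mathbb N}}\ \sup_{t\ge1}\ |f(x)[t]-\mathcal N(x)[t]|\ge\tfrac12 .
$$

The constant function $1/2$ already achieves this error.

We first define the target. Let $K=[-1,1]$, $n=w+1$ and $D=\operatorname{diag}\big(\frac12,\frac13,\dots,\frac1{n+1}\big)$. Starting from $s[0]=0\in\mathbb R^n$, set
$$
g[t]=\operatorname{ReLU}\big(\mathbf 1^Ts[t-1]+x[t]\big),\qquad s[t]=Ds[t-1]+g[t]\mathbf 1,\qquad f(x)[t]=\min\{g[t],1\}.\tag{6}
$$
The vector $(Ds[t-1],g[t])$ is nonnegative, and $s[t]$ is a linear function of it. One ReLU cell of width $n+1=w+2$ therefore computes this vector. A second cell gives $f=\operatorname{ReLU}(g)-\operatorname{ReLU}(g-1)$.

Write $s\cdot u$ for the state of (6) after reading the word $u$ from $s$. For a fixed token $a$, monotonicity of ReLU gives
$$
\langle s\cdot a-s'\cdot a,\ s-s'\rangle\ge\langle D(s-s'),\ s-s'\rangle .
$$
So every word acts injectively. Let $\Omega=\{s\ge0:\mathbf 1^Ts<1\}$. A *configuration* is a tuple $\mathbf s=(s_1,\dots,s_k)$ of distinct points of $\Omega$. Words act on tuples entry by entry.

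The next lemma says that the input can move any configuration in all directions while the final state of the narrow network stays fixed.

**Lemma 15.** *Let $\mathcal N$ be as in Theorem 14, with depth $L$, and let $0\le l\le L$. Let $h\in\mathbb R^{wl}$ be any state of its first $l$ cells, and let $\mathbf s$ be a configuration of any size $k$. Then there are a length $T$, a nonempty open subset $U$ of a Euclidean space, and a $C^1$ map $u:U\to K^T$ such that:*

(i) *the state of the first $l$ cells after reading $u(\tau)$ from $h$ does not depend on $\tau$;*

(ii) *the map $\tau\mapsto\mathbf s\cdot u(\tau)$ is a $C^1$ submersion into $\mathbb R^{nk}$ with values in $\Omega^k$.*

*Proof.* The case $l=0$ concerns only the target and is proved in Appendix E. Assume the lemma for some $l<L$, for all states and all configurations. Fix a state of the first $l+1$ cells and a configuration $\mathbf s$.

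*Step 1: freezing one more cell costs at most $w$ dimensions.* Take a family $u$ from the induction hypothesis. If $p$ is a $C^1$ function on an open ball, then $\sigma\circ p$ is $C^1$ on a smaller ball. Indeed, either $p$ is constant, or it takes a value outside the exceptional set of $\sigma$. Apply this to the finitely many neurons and times in their order of evaluation. After shrinking $U$, the final state of cell $l+1$ is a $C^1$ map $U\to\mathbb R^w$.

Near a point of maximal rank, this map has constant rank. Its level sets there are $C^1$ submanifolds of codimension at most $w$. Restrict $u$ to a chart of one of them. The new family satisfies (i) for $l+1$ cells. At every point, the image of the differential of $\tau\mapsto\mathbf s\cdot u(\tau)$ has codimension at most $w$.

*Step 2: making $w+1$ copies of the configuration.* Fix a parameter of this new family. The differential of each map $\tau\mapsto s_i\cdot u(\tau)$ is nonzero, since otherwise the codimension would be at least $n>w$. Choose a direction outside all $k$ kernels. Along a short segment in this direction, the $k$ points trace injective and pairwise disjoint curves.

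Choose $w+1$ distinct parameters on the segment, and let $u_0,\dots,u_w$ be their words. These words all lead the first $l+1$ cells to the same state $h'$. The tuple
$$
\mathbf s'=(\mathbf s\cdot u_0,\dots,\mathbf s\cdot u_w)
$$
is a configuration of size $k(w+1)$.

*Step 3: one copy loses no dimension.* Apply the induction hypothesis and Step 1 to $h'$ and $\mathbf s'$. We obtain a family $v$ satisfying (i) for $l+1$ cells. At any parameter $\tau_0$, the image
$$
V\subset(\mathbb R^{nk})^{w+1}
$$
of the differential of $\tau\mapsto\mathbf s'\cdot v(\tau)$ has codimension at most $w$.

The space $V$ projects onto at least one of the $w+1$ factors. Otherwise each factor would supply a nonzero functional annihilating $V$, and these $w+1$ functionals would be independent. If $V$ projects onto factor $j$, then the concatenated words $u_jv(\tau)$, for $\tau$ near $\tau_0$, satisfy (i) and (ii) for $l+1$ cells. ∎

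*Proof of Theorem 14.* Apply Lemma 15 with $l=L$, the zero network state and $\mathbf s=(0)$. A submersion has an open image. Hence there are two words of the same length that lead $\mathcal N$ to the same state and lead the target to $s\in\Omega$ and to $s+\gamma\mathbf 1$, for some $\gamma>0$.

Continue both words with the tokens $-\mathbf 1^TD^js\in[-1,0]$ for $j=0,1,2,\dots$. The network gives identical outputs on the two continuations. On the first, the target has $g=0$ at every step and outputs $0$. The difference $\Delta_j$ of the two target states satisfies
$$
\Delta_0=\gamma\mathbf 1,\qquad \Delta_{j+1}=D\Delta_j+(\mathbf 1^T\Delta_j)\mathbf 1 .
$$
On the second continuation we thus have $g=\mathbf 1^T\Delta_j\ge n^{j+1}\gamma$, so the target eventually outputs $1$. At that time, the network errs by at least $1/2$ on one of the two inputs. ∎

## 6. Variants of RNN

A gated cell can imitate a plain cell up to a small error at each step. Since Theorem 4 tolerates such errors, the parameter choices of Song et al. (2023) remain valid for all time. We use the standard LSTM with a forget gate and the standard GRU, both with zero initial states.

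**Corollary 16.** *Every stable function is approximated, uniformly over all inputs and times, by deep LSTMs of width $d_x+d_y$ and by deep GRUs of width $d_x+d_y$.*

*Proof.* Let $p[t]=Ah[t-1]+Bu[t]+\theta$ denote the pre-activation of a cell with input $u$.

In an LSTM, set the input and output gates to $1/2$ and the forget gate to a constant $\gamma\in(0,1/2]$. Then
$$
c[t]=\gamma c[t-1]+\tfrac12\tanh p[t],\qquad h[t]=\tfrac12\tanh c[t].
$$
Since $|c[t]|\le1$, the state $h[t]$ is within $\gamma$ of $\sigma_*(p[t])$, where $\sigma_*(z)=\frac12\tanh(\frac12\tanh z)$.

In a GRU, set the reset gate to $1/2$ and double the recurrent matrix. A constant update gate then gives
$$
h[t]=\gamma h[t-1]+(1-\gamma)\tanh p[t].
$$
Since $|h[t]|\le1$, this is within $2\gamma$ of $\tanh p[t]$.

Both $\sigma_*$ and $\tanh$ are admissible. For $2\gamma\le\eta$, each gated network therefore performs an $\eta$-run of the corresponding RNN from Theorem 4. ∎

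## 7. Discussion

On a fixed length, an RNN can spend its depth on bringing every earlier token to the current time. On an infinite horizon, permanent memory has to live inside the individual cells. Lemma 10 shows that, up to a given accuracy, the permanent memory of a stable system is finite. Lemma 9 fits any finite memory into two neurons. When $K$ is connected, the automaton in Lemma 10 does not depend on the input and is an eventually periodic clock.

The target of Theorem 14 has a continuous memory that cannot be divided among smaller cells. By Theorem 4 and Remark 2(a), width two approximates it on every fixed length. On an infinite horizon it needs width greater than $w$. Thus a width bound that is independent of the length does not by itself yield one network for all lengths.

Our construction gives no useful bound on the depth, the size of the weights or the tolerated noise. Theorem 13 does not cover non-monotone activations or gated cells, which might need less width. We have also not determined whether the target in Theorem 14 can be replaced by a $\tanh$ network.

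## 8. Conclusion

We proved that width $d_x+d_y$ is enough for a deep RNN to approximate every stable system for all time, and that this width is minimal for monotone activations. For the class of all ReLU RNNs with bounded output, no finite width is enough. Between these classes lie targets such as the running maximum of a real input, which has permanent continuous memory but does not amplify errors. Finding the minimum width for such targets is a natural next problem.

## Appendix A. Proof of Lemma 3

Write $\rho(z)=\mu\odot\sigma(\lambda\odot z+\nu)+\kappa$, where $\mu,\lambda,\nu,\kappa\in\mathbb R^w$ and $\odot$ is the componentwise product.

**Step 1: the case $v_0=\kappa$.** Take a stack whose output $\tilde u$ is within $\gamma$ of $u$ in every $\eta$-run. Append
$$
h[t]=\sigma\Big(\lambda\odot\big(A(\mu\odot h[t-1]+\kappa)+\tilde u[t]\big)+\nu\Big),
$$
with output $v=\mu\odot h+\kappa$. This is a cell of the form (1), because $\tilde u[t]$ is an affine function of the preceding hidden state. Decrease $\eta$ so that $|\mu|\eta\le\gamma$. Then (2) holds with $v[0]=\kappa$.

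**Step 2: adding an impulse.** Let $\omega[1]=1$ and $\omega[t]=0$ for $t\ge2$. We claim that $u+c\,\omega$ is attainable for every $c\in\mathbb R^w$.

The additive constant of $\iota_\delta$ is $\kappa_\delta=-\sigma(z_0)/(\delta\sigma'(z_0))$, and $|\kappa_\delta|\to\infty$ as $\delta\to0$. Let $R=\|u\|+|c|+1$ and $0<\gamma'\le1/4$. Choose $\delta$ so that
$$
|\iota_\delta(z)-z|\le\gamma'\quad(|z|\le R),\qquad |c|R/|\kappa_\delta|\le\gamma'.
$$
Apply Step 1 with $\iota_\delta$ in every component, with matrix $\operatorname{diag}(c)/\kappa_\delta$, and with tolerance $\gamma'$.

At time 1 the recurrent term is exactly $c$, so $|v[1]-u[1]-c|\le3\gamma'$ and $|v[1]|\le R$. For $t\ge2$, if $|v[t-1]|\le R$, then the recurrent term has norm at most $\gamma'$. Hence $|v[t]-u[t]|\le4\gamma'$ and $|v[t]|\le R$. Since $\gamma'$ is arbitrary, the claim follows.

**Step 3: general $v_0$.** Apply Step 1 to the attainable signal $u+A(v_0-\kappa)\,\omega$. ∎

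## Appendix B. Proof of Lemma 6

Let $m$ be the window length. Translate $z$ so that its first component is at least $1$, and undo the translation at the end. Put $W[t]=(z[t-m+1],\dots,z[t])$, where $z[t]=0$ for $t\le0$. Windows with different numbers of zero tokens lie in disjoint compact sets. By Tietze's theorem, $y[t]=g^*(W[t])$ for a single continuous function $g^*$ on a compact cube $C$.

We build the components of $y$ one at a time, leaving all other components unchanged. Let $\mathcal G$ be the set of continuous $g:C\to\mathbb R$ such that the signal with $g(W)$ in the current component is attainable. This set is closed and contains $0$. By Lemma 5, it is preserved by
$$
g\mapsto cg+\ell\quad(c\in\mathbb R,\ \ell\text{ affine}),\qquad g\mapsto\rho\circ g\quad(\rho\text{ a rescaling of }\sigma).
$$
We show that $\mathcal G$ contains every continuous function.

**Case 1: $\sigma$ is curved.** For $g\in\mathcal G$ and affine $\ell$, the following functions lie in $\mathcal G$:
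$$
\begin{aligned}
g_1&=\rho_\tau(g+\ell)-\ell=g+\tau(g+\ell)^2+o(\tau),\\
g_2&=\rho_{-\tau}(g_1-\ell)+\ell=g+4\tau\ell g+o(\tau).
\end{aligned}
$$
The remainders are uniform over bounded sets of functions $g$. Take $\tau=1/(4k)$ and repeat the operation $k$ times. For large $k$, the iterates stay bounded by $e^{\|\ell\|_\infty}(\|g\|_\infty+1)$, and the result is $(1+\ell/k)^kg+o(1)$. Therefore $e^\ell g\in\mathcal G$.

It follows that $g+ce^\ell=e^\ell(e^{-\ell}g+c)\in\mathcal G$. Thus $\mathcal G$ contains the span of the functions $e^\ell$, which is dense by the Stone–Weierstrass theorem.

**Case 2: $\sigma$ is kinked.** We first show that $\mathcal G$ is preserved by ReLU. If $\alpha\ge0$, the iterates of $\chi$ converge to ReLU uniformly on bounded sets.

If $\alpha<0$, start from a number $r_0\ge-R$. Apply $r\mapsto c+\chi(r-c)$ successively for $c=-R,-R+\gamma,\dots,0$, where $R/\gamma$ is a positive integer. After the step with threshold $c$,
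$$
\max\{r_0,c\}\le r\le\max\{r_0,c+\gamma\}.
$$
This follows by induction. A value above the new threshold is unchanged. A value below it is at most $\gamma$ below it and is sent to at most $\gamma$ above it. The composite is thus within $\gamma$ of ReLU on $[-R,\infty)$.

Consequently, $\mathcal G$ is preserved by
$$
g\mapsto\max\{g,\ell\}=\ell+\operatorname{ReLU}(g-\ell),\qquad g\mapsto\min\{g,\ell\}=\ell-\operatorname{ReLU}(\ell-g).
$$
Hanin and Sellke (2017, Proposition 3) proved that, on any compact subset of a Euclidean space, every continuous function is a uniform limit of max-min strings. These are the functions obtained from an affine function by finitely many maxima and minima, each taken with one affine function. All of them lie in $\mathcal G$. ∎

## Appendix C. Proof of Lemma 7

Let $p\ge n$ be prime, and write $\psi=\phi+c^*$.

**Step 1: the orbit.** Let $\phi(s)=s^2$. The $p$-th iterate of $s\mapsto s^2+c$, evaluated at $0$, is a polynomial in $c$ of degree $2^{p-1}$ and of the form $c+O(c^2)$. Its quotient by $c$ has odd degree and constant term $1$, so it has a real root $c^*\ne0$. Then $\psi^p(0)=0$ and $\psi(0)\ne0$. As $p$ is prime, the orbit $O$ of $0$ has exactly $p$ points. Since $\psi'(0)=0$, we have $(\psi^p)'=0$ on $O$.

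In the kinked case, take
$$
b=\frac{8^{p-1}-1/2}{3},\qquad c^*=-\frac78,\qquad o_i=\frac{8^i}{4}-1\quad(0\le i<p).
$$
Then $b\ge2$, $\psi(o_i)=o_{i-1}$ for $i\ge1$, and $\psi(o_0)=o_{p-1}$. The orbit $O=\{o_0,\dots,o_{p-1}\}$ avoids the kink, and $|(\psi^p)'|=b\,8^{1-p}<1/3$ on it. This proves (i) in both cases.

**Step 2: interpolation.** Every fold is $C^1$ away from $0$, with $\phi(0)=0$. Its derivative is negative on the left of $0$, positive on the right, and at most $-2$ on $(-\infty,-1]$.

Since $\psi$ permutes $O$, the fold is injective on $O$. One application of $\phi$, followed by a translation, sends $O$ to points $0<s_1<\dots<s_p$. Define
$$
G_\kappa(s)=\phi(s-\kappa)-\phi(-\kappa).
$$
Every $G_\kappa$ fixes $0$. For each $u>0$, the intermediate value theorem gives $\kappa\in(0,u)$ with $G_\kappa(u)=0$. This $G_\kappa$ is strictly increasing on $[u,\infty)$.

We can therefore choose $\kappa_1^*,\dots,\kappa_p^*$ successively so that the $i$-th map sends the current image $u_i>0$ of $s_i$ to $0$. The earlier points stay at $0$, and the later points stay positive and ordered. Let
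$$
\Gamma_i(\kappa_1,\dots,\kappa_p)=G_{\kappa_p}\circ\dots\circ G_{\kappa_1}(s_i)\qquad(1\le i\le p).
$$
Then $\Gamma(\kappa^*)=0$. No argument of $\phi$ in this expression vanishes at $\kappa^*$, so $\Gamma$ is $C^1$ nearby. At $\kappa^*$ we have $\partial\Gamma_i/\partial\kappa_j=0$ for $j>i$, because every $G_\kappa$ fixes $0$. Moreover,
$$
\frac{\partial\Gamma_i}{\partial\kappa_i}=\big(\phi'(-\kappa_i^*)-\phi'(u_i-\kappa_i^*)\big)\prod_{j>i}\phi'(-\kappa_j^*)\ne0 .
$$
By the inverse function theorem, the image of $\Gamma$ contains $[-r,r]^p$ for some $r>0$.

Choose $R$ with $O\subset[-R,R]$. The map $E=G_{R+1}$ fixes $0$ and satisfies $E'\le-2$ on $[-R,R]$. Hence $E([-\varrho,\varrho])\supset[-2\varrho,2\varrho]$ for $0<\varrho\le R$. It follows that $E^k([-r,r])\supset[-R,R]$ for some $k$, so $E^k\circ\Gamma$, with $E$ acting componentwise, attains every point of $O^p$.

The whole composite consists of folds and translations and begins with a fold. Thus every $g:O\to O$ is the restriction of a program $\Pi_g^0$ of length $M_1=1+p+k$, and this length does not depend on $g$.

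**Step 3: contraction.** The finitely many maps $\Pi_g^0$ have a common Lipschitz constant $\Lambda$ near $O$. For $M=M_1+j$, define
$$
\Pi_g=\psi^j\circ\Pi^0_{(\psi|_O)^{-j}\circ g}.
$$
This is a program of length $M$ that restricts to $g$. By Step 1, $\max_O|(\psi^j)'|\to0$ as $j\to\infty$. Once this maximum is below $1/(2\Lambda)$, every $\Pi_g$ is contracting on $O$. ∎

## Appendix D. Proof of Lemma 8

The signal $s$, including $s[0]$, takes values in a finite set $Z$. Indeed, each block starts in $O$ and follows one of finitely many programs.

**Step 1: the recurrence tolerates errors.** We claim that there is a constant $C$ such that, for all sufficiently small $\gamma$, all inputs and all $T$,
$$
\tilde s[0]=s[0],\quad \max_{1\le t\le T}\big|\tilde s[t]-\phi(\tilde s[t-1])-c[t]\big|\le\gamma
\quad\Longrightarrow\quad \max_{t\le T}|\tilde s[t]-s[t]|\le C\gamma.\tag{7}
$$
The fold is locally Lipschitz, and the finitely many programs are contracting. Hence there are $\Lambda\ge1$ and $\varrho>0$ with the following property. Suppose a block starts with error $E\le\varrho$, and $\gamma\le\varrho$. Then the errors within the block are at most $\Lambda(E+\gamma)$, and the error at its end is at most $E/2+\Lambda\gamma$.

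If $2\Lambda\gamma\le\varrho$, every block therefore starts with error at most $2\Lambda\gamma$. This proves (7) with $C=\Lambda(2\Lambda+1)$.

**Step 2: the cell.** Let $a=\pi(z)$ with $(z,0)$ attainable. Scale $z$, and adjust $\pi$, so that distinct points of $Z$ are more than $3\|z\|$ apart. Put $z[0]=0$, $j=d_x+1$ and $R=\max_{\zeta\in Z}|\zeta|+\|z\|+2$.

Let $\gamma$ be small enough for (7), with $C\gamma\le1$. Choose $\rho$ and $\beta$ satisfying (3) with error $\gamma/2$. Then choose $\gamma'\in(0,1/2]$ with $(4|\beta|+2)\gamma'\le\gamma/2$. Finally, choose $\iota_\delta$ within $\gamma'$ of the identity on $[-R,R]$.

Define a signal $u$ by
$$
u_j[t]=c[t]-\beta z_1[t-1],\qquad u_1[t]=z_1[t]+u_j[t],\qquad u_i[t]=z_i[t]\quad(2\le i\le d_x),
$$
with all other components zero. Since $u_j$ is a window function of $z$, Lemma 6 followed by an affine map shows that $u$ is attainable.

Apply Lemma 3 with tolerance $\gamma'$, with $\rho$ in component $j$, and with $\iota_\delta$ in the other components. Rows $1$ and $j$ of $A$ both equal $\beta\mathbf e_1^T+\mathbf e_j^T$, and the other rows are zero. The initial state has $v_1[0]=s[0]$, $v_j[0]=\rho(s[0])$ and zeros elsewhere.

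**Step 3: the error of the cell.** Put $\tilde s[0]=s[0]$. For $t\ge1$, let $\tilde s[t]$ be the argument of neuron $j$ in (2):
$$
\tilde s[t]=\beta\big(v_1[t-1]-z_1[t-1]\big)+v_j[t-1]+c[t]+r_j[t].\tag{8}
$$
We prove by induction on $T$ that the hypothesis of (7) holds. If it holds up to time $T$, then $|\tilde s[T]-s[T]|\le1$. For $T\ge1$, the argument of neuron 1 is $\tilde s[T]+z_1[T]+r_1[T]-r_j[T]$, which lies in $[-R,R]$. Hence
$$
|v_1[T]-z_1[T]-\tilde s[T]|\le4\gamma',\qquad |v_j[T]-\rho(\tilde s[T])|\le\gamma'.\tag{9}
$$
These bounds also hold for $T=0$. Substituting them into (8) gives
$$
\big|\tilde s[T+1]-\phi(\tilde s[T])-c[T+1]\big|\le\gamma/2+(4|\beta|+2)\gamma'\le\gamma,
$$
which completes the induction.

By (7) and (9), $v_1$ is within $C\gamma+4\gamma'$ of $z_1+s$ at all times. For $2\le i\le d_x$, the component $v_i$ is within $3\gamma'$ of $z_i$. Set the remaining components of the output to zero. Since $\gamma$ can be arbitrarily small, $(z+s\mathbf e_1,0)$ is attainable.

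By the scaling of $z$, different values of $s$ place $z+s\mathbf e_1$ in disjoint compact sets. Thus $(z,s)$, and hence $(a,s)$, is a continuous function of $z+s\mathbf e_1$. ∎

## Appendix E. Proof of Lemma 15 for $l=0$

We use the maximal-rank argument familiar from control theory (Krener, 1974). Fix a configuration $\mathbf s$ of size $k$. Call a word with tokens in $(-1,1)$ *regular* if it sends $\mathbf s$ into $\Omega^k$ and no argument of ReLU vanishes along any of the $k$ trajectories. The empty word is regular.

The regular words of a given length form an open set, on which $u\mapsto\mathbf s\cdot u$ is locally affine. Among the regular words of all lengths, choose $u$ at which the differential has maximal rank. Let $V\subset(\mathbb R^n)^k$ be the image of this differential. It suffices to prove that $V=(\mathbb R^n)^k$, since a small neighborhood of $u$ is then the required family.

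Write $\mathbf s\cdot u=(p_1,\dots,p_k)$, and choose $a$ with $-1<a<-\max_i\mathbf 1^Tp_i$. Reading $a$ exactly $j$ times keeps every ReLU argument negative and sends $p_i$ to $D^jp_i$.

The points $p_i$ are distinct, and $D$ has distinct diagonal entries in $(0,1)$. So each difference $\mathbf 1^TD^j(p_i-p_{i'})$ with $i\ne i'$ has a dominant nonzero exponential term. For all large $j$, the numbers $\pi_i=\mathbf 1^TD^jp_i$ are therefore pairwise distinct and lie in $[0,1/(4n))$.

Fix such a $j$, and let $1\le m\le k$. Choose a token $b$ with $|b|<1/(4n)$ such that $\pi_i+b$ is positive for the $m$ largest $\pi_i$ and negative for the others. Let $\varepsilon_i\in\{0,1\}$ indicate the positive ones. After reading $b$, each state has coordinate sum less than $1/(4n)+1/2<1$. Thus the word $ua^jb$ is regular.

The derivative of the continuation $a^jb$ with respect to $(p_1,\dots,p_k)$ is the block-diagonal matrix $J$ with blocks
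$$
J_i=(D+\varepsilon_i\mathbf 1\mathbf 1^T)D^j .
$$
It is invertible. The image of the differential at $ua^jb$ contains $JV$, so by maximality it equals $JV$. It also contains the derivative with respect to $b$, which is $(\varepsilon_i\mathbf 1)_{i\le k}$. Hence $J^{-1}(\varepsilon_i\mathbf 1)_{i\le k}\in V$. The identity
$$
(D+\mathbf 1\mathbf 1^T)D^{-1}\mathbf 1=(1+\mathbf 1^TD^{-1}\mathbf 1)\,\mathbf 1
$$
then shows that $(\varepsilon_iD^{-j-1}\mathbf 1)_{i\le k}\in V$.

Subtract these vectors for consecutive values of $m$, using the zero vector for $m=0$. For each $i$, the space $V$ then contains the vector with $D^{-j-1}\mathbf 1$ in position $i$ and zeros elsewhere. This holds for all large $j$. By the Vandermonde determinant, the vectors $D^{-j-1}\mathbf 1$ for $n$ consecutive values of $j$ span $\mathbb R^n$. Therefore $V=(\mathbb R^n)^k$. ∎
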